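# A SECOND-ORDER THRESHOLD FOR LOCAL SUPERLINEAR CONVERGENCE OF ELASTIC MODE SQP ON MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential quadratic programming (SQP) works well on mathematical programs with complementarity constraints (MPCCs), but the existing proofs of its fast local convergence need strict complementarity, slack variables, and a rule for selecting multipliers. We remove all three requirements for standard SQP with exact Hessians and the $\ell_1$ elastic mode. Consider a strongly stationary point $\bar x$ at which the MPCC linear independence constraint qualification, or just a constant rank condition, holds. Assume the second-order sufficient condition (SOSC) for the Lagrange multiplier that gives the least weight to the constraint $\langle G(x),H(x)\rangle\le0$. For a sufficiently large penalty parameter, every sequence of short SQP steps started near the primal-dual solution set then converges R-superlinearly, with $\|x^k-\bar x\|\le (M^k/k!)\|x^0-\bar x\|$. Among problems satisfying the piecewise SOSC, our second-order assumption is also necessary for this convergence theorem, except possibly in one borderline case. It can be enforced by adding a multiple of $\langle G,H\rangle$ to the objective. A globalization is discussed. Examples show that the error can decay as slowly as $c^k/(k!)^2$, and that convergence can be merely linear if complementarity is imposed componentwise.

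**Key words.** mathematical program with complementarity constraints, SQP, elastic mode, second-order sufficiency, superlinear convergence, critical multiplier

**AMS subject classifications.** 90C30, 90C33, 90C55, 65K05

## 1. Introduction.

We study sequential quadratic programming (SQP) applied to the *mathematical program with complementarity constraints* (MPCC)

$$
\min f(x)\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\le0,\ \ G(x)\ge0,\ \ H(x)\ge0,\ \ \langle G(x),H(x)\rangle\le0. \tag{1.1}
$$

Here $x\in\mathbf R^n$, and $G$ and $H$ take values in $\mathbf R^m$. All the data have Lipschitz continuous second derivatives near a given feasible point $\bar x$. The formulation with slacks, in which $G$ and $H$ are blocks of the variable, is a special case.

Some notation is needed to state the results. Put $c=(c_0,c_1,\dots,c_q)=(\langle G,H\rangle,-G,-H,g,h)$ and

$$
L(x,\lambda)=f(x)+\langle\lambda,c(x)\rangle,\qquad \lambda=(\lambda_0,\lambda_G,\lambda_H,\lambda_g,\lambda_h).
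$$

Derivatives with respect to $x$ are written $L_x$ and $L_{xx}$. Let $\Lambda$ be the set of Lagrange multipliers of (1.1) at $\bar x$. It is nonempty exactly when $\bar x$ is *strongly stationary*, and the *MPCC-multipliers* are then the vectors

$$
\mu(\lambda)=(\lambda_G-\lambda_0H(\bar x),\ \lambda_H-\lambda_0G(\bar x),\ \lambda_g,\ \lambda_h),\qquad\lambda\in\Lambda;
$$

see [9, Proposition 4.1] and [14, Proposition 1.1]. Adding a nonnegative multiple of

$$
(1,H(\bar x),G(\bar x),0,0) \tag{1.2}
$$

to a Lagrange multiplier gives another one. Thus $\Lambda$ is unbounded, and the Mangasarian–Fromovitz constraint qualification fails. The convergence theory of SQP in [3, 18] therefore does not apply.

Let $\mathcal L(x,\mu)=f(x)+\sum_{j\ge1}\mu_jc_j(x)$ be the *MPCC-Lagrangian*. Differentiation gives $L_{xx}(\bar x,\lambda)=\mathcal L_{xx}(\bar x,\mu(\lambda))+\lambda_0B$, where

$$
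B[v,w]=\langle G'(\bar x)v,H'(\bar x)w\rangle+\langle G'(\bar x)w,H'(\bar x)v\rangle .
$$

The *critical cone* $C$ consists of all $w$ such that $\langle f'(\bar x),w\rangle\le0$, $h'(\bar x)w=0$, and $c_j'(\bar x)w\le0$ for every active inequality, including $j=0$. For $w\in C$, the inequality with $j=0$ forces $G_i'(\bar x)w=0$ if $H_i(\bar x)>0$, and $H_i'(\bar x)w=0$ if $G_i(\bar x)>0$. For the remaining (*biactive*) indices $i$, both derivatives are nonnegative. Hence

$$
B[v,w]\ge0\qquad\forall\,v,w\in C. \tag{1.3}
$$

In place of a constraint qualification we use the following condition of multiplier independence.

**(MI)** *For each $w\in C$, the value $\mathcal L_{xx}(\bar x,\mu)[w,w]$ is the same for all MPCC-multipliers $\mu$.*

This holds when $\mu$ is unique. In particular, it holds under MPCC-LICQ, which is linear independence of the gradients of the active constraints among $c_1,\dots,c_q$.

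It also holds when every subfamily of these gradients has constant rank near $\bar x$, and hence for all affine $h,g,G,H$. The argument is standard (cf. [1]). Given $w\in C$, every $\mu$ is supported on $J=\{j\ge1\mid c_j(\bar x)=0,\ c_j'(\bar x)w=0\}$. The rank theorem gives a $C^2$ curve through $\bar x$ with tangent $w$ on which $c_J$ vanishes. The value in (MI) is the second derivative of $f$ along that curve.

Assume (MI), and let $A=\mathcal L_{xx}(\bar x,\mu)$ for one fixed MPCC-multiplier. Since $C$ is a convex cone, polarization yields

$$
L_{xx}(\bar x,\lambda)[v,w]=(A+\lambda_0B)[v,w]\qquad\forall\,v,w\in C,\ \lambda\in\Lambda. \tag{1.4}
$$

Define

$$
\bar\nu=\min_{\lambda\in\Lambda}\lambda_0\ge0,\qquad
\hat\nu=\inf\{\nu\in\mathbf R\mid (A+\nu B)[w,w]>0\ \ \forall\,w\in C\setminus\{0\}\}.
$$

By (1.3) and compactness, the set defining $\hat\nu\in[-\infty,+\infty]$ is the open interval $(\hat\nu,+\infty)$. The second-order sufficient conditions (SOSCs) in use for MPCCs now read as follows.

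- The usual SOSC holds for $\lambda\in\Lambda$ if and only if $\lambda_0>\hat\nu$.
- *MPCC-SOSC*, which is positivity of $A$ on $C\setminus\{0\}$, means that $\hat\nu<0$.
- *Piecewise SOSC*, which is positivity of $A$ on those $w\in C\setminus\{0\}$ with $B[w,w]=0$, means that $\hat\nu<+\infty$.

The last equivalence again follows from (1.3) and compactness. This way of comparing the conditions along the ray (1.2) is taken from Izmailov and Solodov [14], who assume MPCC-LICQ.

Fletcher and Leyffer [8] observed that SQP solves MPCCs remarkably well. Fletcher, Leyffer, Ralph, and Scholtes [9] proved its quadratic convergence for the formulation with slacks. They assume MPCC-LICQ, MPCC-SOSC, strict complementarity of the MPCC-multiplier, and a subproblem solver that selects a linearly independent basis. They also need either an exactly complementary iterate or feasibility of all subproblems. Anitescu [2] built on their analysis and used the elastic mode to dispose of the feasibility assumption.

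Under strict complementarity, $B$ vanishes on $C\times C$ and the three second-order conditions coincide. These results thus leave out the case in which the curvature seen by SQP depends on the multiplier. In that case SQP may converge only linearly despite MPCC-LICQ and piecewise SOSC [9, 15].

For this reason, [14] regards the justification of SQP as incomplete and develops a special active-set method. Other methods that use the complementarity structure are analyzed in [11, 16]. Stabilized SQP [6] converges fast near any multiplier satisfying SOSC, but it changes the subproblem. For SQP itself, [5] gives a superlinear primal rate once the primal-dual sequence is known to converge to a suitable solution. To our knowledge, it has remained open whether standard SQP converges, and how fast, under MPCC-LICQ and MPCC-SOSC alone.

We answer this question for SQP with the elastic mode. Under (MI), the deciding condition is

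$$
\hat\nu<\bar\nu, \tag{1.5}
$$

which lies strictly between MPCC-SOSC and piecewise SOSC. Section 2 shows that, under (1.5) and for a large enough penalty parameter, all sequences of short steps started near the primal-dual solution set satisfy

$$
\|x^k-\bar x\|\le\frac{M^k}{k!}\,\|x^0-\bar x\|. \tag{1.6}
$$

We do not prove or assume that the multipliers converge. The proof rests instead on the estimate

$$
\|x^{k+1}-\bar x\|=O\bigl((\lambda_0^k-\lambda_0^{k+1})_+\|x^k-\bar x\|+\|x^{k-1}-\bar x\|^2\bigr),
$$

where $t_+=\max\{0,t\}$. A slow step must decrease $\lambda_0$, and $\lambda_0$ can rise again only when the error is squared over two steps.

Section 3 treats the case $\bar\nu<\hat\nu<+\infty$, in which the convergence theorem fails. If the objective is quadratic and $h,g,G,H$ are affine, or if a certain critical ray is isolated, we construct trajectories that converge linearly with ratio $1/2$. The borderline case $\hat\nu=\bar\nu$ is left open. Section 4 discusses globalization, and section 5 contains the examples.

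## 2. Local convergence.

At an iterate $(x,\lambda)$, the *basic SQP subproblem* is

$$
\min_d\ \langle f'(x),d\rangle+\tfrac12L_{xx}(x,\lambda)[d,d]\quad\text{s.t. the linearized constraints of (1.1)}. \tag{2.1}
$$

It can be infeasible arbitrarily close to $\bar x$ [9]. The usual remedy is the elastic mode, also known as S$\ell_1$QP [7]. Fix $\rho>0$. Let $Y$ be the box in which $\lambda_j\in[0,\rho]$ for inequalities and $\lambda_j\in[-\rho,\rho]$ for equalities. Let $\varphi(u)=\max_{\lambda\in Y}\langle\lambda,u\rangle$, which is $\rho$ times the $\ell_1$ constraint violation. The *elastic subproblem* is

$$
\min_d\ \langle f'(x),d\rangle+\tfrac12L_{xx}(x,\lambda)[d,d]+\varphi(c(x)+c'(x)d). \tag{2.2}
$$

We call $(d,\lambda^+)$ a *stationary pair* if

$$
L_x(x,\lambda^+)+L_{xx}(x,\lambda)d=0,\qquad\lambda^+\in\partial\varphi(c(x)+c'(x)d). \tag{2.3}
$$

Here $\partial\varphi(u)$ is the face of $Y$ on which $\langle\cdot,u\rangle$ is maximal. Every local solution of (2.2) belongs to a stationary pair. Every Karush–Kuhn–Tucker (KKT) pair of (2.1) with $\|\lambda^+\|_\infty\le\rho$ is a stationary pair.

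**ALGORITHM 2.1.**

**Preliminary step.** Fix $\rho,\delta>0$. Choose $(x^0,\lambda^0)\in\mathbf R^n\times Y$, and set $k=0$.

**SQP step.** Take any stationary pair $(d^k,\lambda^{k+1})$ at $(x^k,\lambda^k)$ with $\|d^k\|\le\delta$. Set $x^{k+1}=x^k+d^k$, increase $k$ by 1, and repeat.

The bound $\delta$ serves only to exclude distant stationary points of nonconvex subproblems. The change in the multipliers is not restricted.

In this section and the next, we assume (MI) and that

$$
\|\lambda^*\|_\infty<\rho\quad\text{for some }\lambda^*\in\Lambda. \tag{2.4}
$$

Let $\bar Y=\partial\varphi(c(\bar x))$ be the set of $\lambda\in Y$ that vanish on the inactive constraints, and put

$$
\Lambda_\rho=\Lambda\cap Y=\{\lambda\in\bar Y\mid L_x(\bar x,\lambda)=0\}.
$$

We repeatedly use Hoffman's lemma [12]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the residual. As a first application, consider

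$$
\pi(z)=\max_{\lambda\in\bar Y}\langle L_x(\bar x,\lambda),z\rangle=\max_{\lambda\in\bar Y}\langle\lambda-\lambda^*,c'(\bar x)z\rangle\ge0 .
$$

By (2.4), $\pi(z)=0$ if and only if $c_j'(\bar x)z=0$ for the equalities and for all $j$ with $\lambda_j^*>0$, while $c_j'(\bar x)z\le0$ for the other active $j$. This is the usual description of $C$ by a multiplier. Hence, for some $\alpha>0$,

$$
C=\{z\mid\pi(z)=0\},\qquad\pi(z)\ge\alpha\operatorname{dist}(z,C)\quad\forall\,z\in\mathbf R^n. \tag{2.5}
$$

For an iterate $(x,\lambda)\in\mathbf R^n\times Y$, write

$$
v=x-\bar x,\qquad e=\|v\|,\qquad\sigma=e+\operatorname{dist}(\lambda,\Lambda_\rho).
$$

Let $\bar v$ be the projection of $v$ onto $C$, and let $\bar\lambda$ be the projection of $\lambda$ onto $\Lambda_\rho$. The quantities $v^+,e^+,\sigma^+$ refer to $(x+d,\lambda^+)$, and $r=e+e^+$. The constants in $O(\cdot)$ never depend on the iterates.

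The first lemma needs no second-order sufficiency.

**LEMMA 2.1.** *Let $(d,\lambda^+)$ be a stationary pair at $(x,\lambda)\in\mathbf R^n\times Y$. If $r$ is small enough, then there exists $w\in C$ such that*

$$
\operatorname{dist}(\lambda^+,\Lambda_\rho)=O(r),\qquad\|v^+-w\|=O(er),\qquad\langle L_x(\bar x,\lambda^+),w\rangle=0, \tag{2.6}
$$

$$
(A+\bar\lambda_0B)[w,w]=(\lambda_0-\lambda_0^+)B[\bar v,w]+O\bigl((\operatorname{dist}(v,C)+\sigma r)\|w\|\bigr). \tag{2.7}
$$

*Assertion (2.6) remains true if $L_{xx}(x,\lambda)$ in (2.3) is replaced by a fixed matrix.*

*Proof.* Let $u=c(x)+c'(x)d$ and $F=\partial\varphi(u)$. For small $r$, we have $u_j<0$ for all constraints inactive at $\bar x$. Thus $F\subset\bar Y$.

By (2.3), $L_x(\bar x,\lambda^+)=O(r)$. The box $Y$ has finitely many faces. On each of them, $L_x(\bar x,\cdot)$ either has a zero or is bounded away from zero. So for small $r$ it has a zero on $F$, and Hoffman's lemma gives

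$$
\tilde\lambda\in F\cap\Lambda_\rho,\qquad\|\lambda^+-\tilde\lambda\|=O(r).
$$

Let $\lambda'\in\bar Y$ and $\lambda''\in F$. Both are orthogonal to $c(\bar x)$, and $\lambda''$ maximizes $\langle\cdot,u\rangle$ on $Y$. Therefore $\langle\lambda'-\lambda'',u-c(\bar x)\rangle\le0$. Also, $u-c(\bar x)=c'(\bar x)v^++O(er)$. It follows that $v^+$ satisfies the homogeneous system

$$
\langle\lambda'-\lambda'',c'(\bar x)w\rangle\le0\qquad\forall\,\lambda'\in\bar Y,\ \lambda''\in F
$$

with residual $O(er)$. Only the vertices of $\bar Y$ and $F$ matter here, so Hoffman's lemma gives an exact solution $w$ with $\|v^+-w\|=O(er)$.

For this solution, $\pi(w)=\langle L_x(\bar x,\lambda''),w\rangle$ for every $\lambda''\in F$. Taking $\lambda''=\tilde\lambda$ gives $\pi(w)=0$, so $w\in C$. Taking $\lambda''=\lambda^+$ completes the proof of (2.6). So far, only boundedness of the matrix in (2.3) has been used.

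Next, expand the two terms of the equation in (2.3):

$$
L_x(x,\lambda^+)=L_x(\bar x,\lambda^+)+L_{xx}(\bar x,\tilde\lambda)v+O(er),
$$

$$
L_{xx}(x,\lambda)d=L_{xx}(\bar x,\bar\lambda)(w-v)+O(\sigma r).
$$

Take the inner product of their sum with $w$. By (2.6),

$$
L_{xx}(\bar x,\bar\lambda)[w,w]=\bigl(L_{xx}(\bar x,\bar\lambda)-L_{xx}(\bar x,\tilde\lambda)\bigr)[v,w]+O(\sigma r\|w\|).
$$

Replace $v$ by $\bar v$ and apply (1.4). Since $\bar\lambda_0-\tilde\lambda_0=\lambda_0-\lambda_0^++O(\sigma+r)$ and $\|\bar v\|\le e\le\min\{\sigma,r\}$, we obtain (2.7). □

**LEMMA 2.2.** *Fix $\nu>\hat\nu$. For each sufficiently small $\delta>0$, the following holds whenever $\bar\lambda_0\ge\nu$ and $\sigma$ is small enough. Subproblem (2.2) has a local solution with $\|d\|<\delta$, and every stationary pair with $\|d\|\le\delta$ satisfies*

$$
e^+=O\bigl((\lambda_0-\lambda_0^+)_+\,e+\sigma e+\operatorname{dist}(v,C)\bigr), \tag{2.8}
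$$

$$
\sigma^+=O(e),\qquad\operatorname{dist}(v^+,C)=O(e^2). \tag{2.9}
$$

*If $B$ vanishes on $C\times C$, the first term in (2.8) can be omitted.*

*Proof.* By (1.3) and the choice of $\nu$, there is $\gamma>0$ such that

$$
(A+\bar\lambda_0B)[w,w]\ge(A+\nu B)[w,w]\ge\gamma\|w\|^2\qquad\forall\,w\in C. \tag{2.10}
$$

Consider (2.2) at $(\bar x,\bar\lambda)$. Its objective vanishes at $d=0$. By (1.4), (2.5), and (2.10), it is bounded below by

$$
\pi(d)+\tfrac12L_{xx}(\bar x,\bar\lambda)[d,d]\ge\bigl(\alpha-O(\|d\|)\bigr)\operatorname{dist}(d,C)+\tfrac\gamma2\|d\|^2 .
$$

For small $\delta$, it is thus at least $\gamma\delta^2/2$ on the sphere $\|d\|=\delta$. Passing from $(\bar x,\bar\lambda)$ to $(x,\lambda)$ changes the objective by $O(\sigma)$, uniformly on the ball $\|d\|\le\delta$. For small $\sigma$, the minimum over this ball is therefore attained in its interior.

Now take any stationary pair with $\|d\|\le\delta$. Then $r\le2e+\delta$, so Lemma 2.1 applies. Since $B[\bar v,w]\ge0$ by (1.3), relations (2.7) and (2.10) give

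$$
\|w\|=O\bigl((\lambda_0-\lambda_0^+)_+\,e+\operatorname{dist}(v,C)+\sigma r\bigr).
$$

The first term is absent if $B$ vanishes on $C\times C$. We have $e^+\le\|w\|+O(\sigma r)$, and for small $\sigma$ the term $O(\sigma e^+)$ can be moved to the left-hand side. This proves (2.8). In particular $e^+=O(e)$, so $r=O(e)$, and (2.9) follows from (2.6). □

The next lemma turns these estimates into a rate.

**LEMMA 2.3.** *For $K\ge1$ and $\rho>0$, let $M=\max\{2K,4K\rho\}$. There exists $\varepsilon>0$ with the following property. If $e_0,\dots,e_k\ge0$ and $t_1,\dots,t_k\in[0,\rho]$ satisfy $e_0\le\varepsilon$, $e_1\le Ke_0$, and*

$$
e_{i+1}\le K\bigl((t_i-t_{i+1})_+\,e_i+e_{i-1}^2\bigr),\qquad1\le i<k, \tag{2.11}
$$

*then $e_k\le M^ke_0/k!$.*

*Proof.* We use induction on $k$. The cases $k\le1$ are clear.

Call an index $i\ge2$ *fast* if $e_i\le2Ke_{i-2}^2$. If $i\ge2$ is not fast, then (2.11) implies that $t_{i-1}>t_i$ and

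$$
e_i\le2K(t_{i-1}-t_i)e_{i-1}.
$$

Let $j$ be the largest fast index not exceeding $k$, or let $j=1$ if there is none. The differences $t_{i-1}-t_i$, $j<i\le k$, are positive, and their sum is at most $\rho$. By the inequality of arithmetic and geometric means, their product is at most $\rho^{k-j}/(k-j)!$. Using $\binom kj\le2^k$, we get

$$
e_k\le\frac{(M/2)^{k-j}}{(k-j)!}\,e_j\le\frac{M^k}{k!}\Bigl(\frac2M\Bigr)^jj!\,e_j .
$$

It remains to show that $(2/M)^jj!\,e_j\le e_0$. For $j=1$, this follows from $M\ge2K$. If $j$ is fast, the induction hypothesis for $e_{j-2}$ gives

$$
\Bigl(\frac2M\Bigr)^jj!\,e_j\le\frac{2K}{M^4}\cdot\frac{(2M)^jj(j-1)}{(j-2)!}\,e_0^2 .
$$

The coefficient of $e_0^2$ is bounded over $j\ge2$. Take $\varepsilon$ to be the reciprocal of its supremum. □

We can now prove the main result.

**THEOREM 2.4.** *Let $\bar x$ be a strongly stationary point of (1.1) satisfying (MI), for example under MPCC-LICQ. Let $\hat\nu<\bar\nu$, for example under MPCC-SOSC. Let $\rho$ satisfy (2.4).*

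*Then for each sufficiently small $\delta>0$ there exist $M,\varepsilon>0$ such that the following holds whenever $\lambda^0\in Y$ and $\|x^0-\bar x\|+\operatorname{dist}(\lambda^0,\Lambda_\rho)\le\varepsilon$. At every iteration of Algorithm 2.1, the subproblem has a local solution with $\|d\|<\delta$. However the stationary pairs are chosen,*

$$
\|x^k-\bar x\|\le\frac{M^k}{k!}\|x^0-\bar x\|,\qquad\operatorname{dist}(\lambda^{k+1},\Lambda)\le M\|x^k-\bar x\|\qquad\forall\,k\ge0.
$$

*If, in addition, $B$ vanishes on $C\times C$, then $\|x^{k+2}-\bar x\|\le M\|x^k-\bar x\|^2$ for all $k\ge0$.*

*Proof.* Apply Lemma 2.2 with $\nu=\bar\nu$. Its condition $\bar\lambda_0\ge\nu$ then always holds. Let $\bar\sigma>0$ be such that the lemma applies for $\sigma\le\bar\sigma$.

Suppose that $\sigma_i\le\bar\sigma$ for all $i<k$. Then the first $k$ steps are well defined. By (2.9), for $1\le i\le k$,

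$$
e_i\le\sigma_i=O(e_{i-1}),\qquad\sigma_ie_i+\operatorname{dist}(v^i,C)=O(e_{i-1}^2).
$$

Substitute this into (2.8). We obtain a constant $K\ge1$, independent of $k$, such that $\sigma_i\le Ke_{i-1}$ and (2.11) holds with $t_i=\lambda_0^i$.

For small $\varepsilon$, Lemma 2.3 gives $e_i\le M^ie_0/i!$ for $i\le k$. Hence $\sigma_k\le K\exp(M)\varepsilon\le\bar\sigma$, again for small $\varepsilon$, and the induction continues. The last assertion follows by omitting the first term in (2.8). □

The form $B$ vanishes on $C\times C$ if some MPCC-multiplier has $(\mu_G)_i+(\mu_H)_i>0$ for every biactive $i$. In that case the convergence is two-step quadratic, with or without slacks.

The same estimates apply to SQP without the elastic mode, provided its multipliers stay bounded.

**COROLLARY 2.5.** *Let $\bar x$ be strongly stationary and satisfy (MI). Let $\{(x^k,\lambda^k)\}$ be generated by arbitrary KKT pairs of the basic subproblems (2.1). Suppose that $x^k\to\bar x$, that $\{\lambda^k\}$ is bounded, and that*

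$$
\liminf_{k\to\infty}\lambda_0^k>\hat\nu .
$$

*Then $\|x^k-\bar x\|\le M^k/k!$ for some $M$ and all $k\ge1$. The displayed condition is automatic under (1.5).*

*Proof.* Choose $\rho>\sup_k\|\lambda^k\|_\infty$ satisfying (2.4). Then all the steps are stationary pairs. Lemma 2.1 gives $\operatorname{dist}(\lambda^k,\Lambda_\rho)\to0$, and so $\liminf\lambda_0^k\ge\bar\nu$.

Take $\nu$ strictly between $\hat\nu$ and $\liminf\lambda_0^k$. Lemma 2.2 applies for all large $k$, and (2.11) follows as above. Apply Lemma 2.3 to a tail of the sequence, and enlarge $M$ to account for the shift of index. □

The assumptions of [14] can be covered by changing the model and leaving the solver as it is. The added term is familiar from penalty approaches [2, 17], but here the complementarity constraint is retained.

**COROLLARY 2.6.** *Let $\bar x$ be strongly stationary and satisfy (MI) and piecewise SOSC. Replace $f$ by $f+\kappa\langle G,H\rangle$, where $\kappa>\max\{0,\hat\nu\}$. This changes neither the feasible set nor the objective values on it, and Theorem 2.4 applies to the new problem for all sufficiently large $\rho$.*

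*Proof.* The new Lagrange multipliers are obtained from those $\lambda\in\Lambda$ with $\lambda_0\ge\kappa$ by subtracting $\kappa$ from $\lambda_0$. They exist by (1.2). The critical cone is unchanged, because $c_0'(\bar x)$ vanishes on the linearized feasible cone. By (1.4), condition (MI) persists with $A+\kappa B$ in place of $A$. The new value of $\hat\nu$ is therefore $\hat\nu-\kappa<0$. □

## 3. Linear convergence beyond the threshold.

Throughout this section, $\bar\nu<\hat\nu<+\infty$. We take $\rho$ so large that (2.4) holds and $\Lambda_\rho$ contains both a multiplier with $\lambda_0<\hat\nu$ and one with $\lambda_0>\hat\nu$.

The form $Q=A+\hat\nu B$ is nonnegative on $C$ and vanishes at some unit vector $\bar w\in C$. Since $\hat\nu$ is finite, $B[\bar w,\bar w]>0$.

**PROPOSITION 3.1.** *Under the assumptions of this section, the conclusion of Theorem 2.4 is false.*

*If $f$ is quadratic and $h,g,G,H$ are affine, then for every small $t>0$ basic SQP has a trajectory of KKT pairs with $x^k=\bar x+2^{-k}t\bar w$ and $\lambda_0^k=\hat\nu$ for all $k$.*

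*Proof.* Start at $x^0=\bar x$, with $\lambda^0\in\Lambda_\rho$ and $\lambda_0^0<\hat\nu$. The conclusion of Theorem 2.4 would make $d=0$ a local solution of (2.2). But for small $t>0$, the objective at $d=t\bar w$ equals $\frac12t^2(\lambda_0^0-\hat\nu)B[\bar w,\bar w]<0$.

For the second assertion, take a multiplier with $\lambda_0=\bar\nu$, and add $\hat\nu-\bar\nu$ times the vector (1.2) to it. Call the result $\hat\lambda$. The gradient $c_0'(\bar x)$ is a linear combination of gradients $c_j'(\bar x)$ with $j\ge1$ and $\hat\lambda_j>0$. So the index $0$ can be omitted from the description of $C$ by the multiplier $\hat\lambda$.

Since $\bar w$ minimizes $Q$ over $C$, there is a vector $\eta$ with $Q\bar w+c'(\bar x)^{\mathrm T}\eta=0$ and the following properties. It vanishes at $j=0$ and on inactive constraints, it is nonnegative on inequalities with $\hat\lambda_j=0$, and $\eta_jc_j'(\bar x)\bar w=0$ for all $j$.

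Put $t_k=2^{-k}t$, $x^k=\bar x+t_k\bar w$, and $\lambda^k=\hat\lambda+t_k\eta$. Then $L_{xx}(x^k,\lambda^k)=Q$, and

$$
L_x(x^k,\lambda^{k+1})=(t_k-t_{k+1})Q\bar w=-Q(x^{k+1}-x^k).
$$

For small $t$, the feasibility, sign, and complementarity conditions hold for all $j\ge1$. Finally, $c_0(\bar x+t\bar w)=\frac12t^2B[\bar w,\bar w]$, so the linearization of $c_0$ at $x^k$ vanishes at $x^{k+1}$. □

We next show that this behavior persists for nonlinear data and for an open set of starting points. Convergence with ratio $1/2$ along a special direction is known for Newton's method at singular solutions of equations [10, 13]. Attraction to multipliers violating SOSC was studied in [15]. The argument below deals with the inequality-constrained subproblem directly and needs no strict complementarity.

Suppose that $\bar w$ is isolated among the unit vectors of $C$ at which $Q$ vanishes. Then $\bar w$ is a strict local minimizer of $Q$ on the polyhedron $\{w\in C\mid\langle\bar w,w\rangle=1\}$. A strict local minimizer of a quadratic program satisfies the quadratic growth condition [4]. By homogeneity, there is $\gamma>0$ such that

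$$
Q[w,w]\ge\gamma\|w-\langle w,\bar w\rangle\bar w\|^2 \tag{3.1}
$$

for all $w\in C$ with direction close to $\bar w$. For an iterate with $e>0$, put

$$
\theta=\|v/e-\bar w\|,\qquad s=\lambda_0-\hat\nu,\qquad\omega=\sigma+\operatorname{dist}(v,C)/e .
$$

**LEMMA 3.2.** *Let $\bar w$ be isolated in this sense, and let $\theta$, $|s|$, and $\omega$ be small enough. Then (2.2) has a local solution such that, for every associated $\lambda^+$,*

$$
\begin{gathered}
e^+/e=\tfrac12+O(\theta+|s|+\sqrt\omega),\qquad\theta^+=O(|s|+\sqrt\omega),\\
\omega^+=O(e),\qquad|s^+|\le\tfrac34|s|+O(\omega).
\end{gathered} \tag{3.2}
$$

*Proof.* Use the variable $z=v+d$, with $\|z\|\le e$. Up to the additive constant $f(x)-f(\bar x)$, the objective of (2.2) is $\Psi(z)=\max_{\lambda'\in\bar Y}\psi(z,\lambda')$, where

$$
\psi(z,\lambda')=L(x,\lambda')-f(\bar x)+\langle L_x(x,\lambda'),d\rangle+\tfrac12L_{xx}(x,\lambda)[d,d].
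$$

Taylor expansion gives

$$
\begin{aligned}
\psi(z,\lambda')={}&\langle L_x(\bar x,\lambda'),z\rangle+L_{xx}(\bar x,\lambda')[v,z-v/2]\\
&+\tfrac12L_{xx}(\bar x,\bar\lambda)[z-v,z-v]+O(\sigma e^2).
\end{aligned} \tag{3.3}
$$

Let $\ell(w)=B[\bar v,w]-\frac12B[\bar v,\bar v]$. If $\lambda'\in\Lambda_\rho$ and $z=w+O(e^2)$ with $w\in C$, then (1.4) reduces (3.3) to

$$
\psi(z,\lambda')=\tfrac12(Q+sB)[w,w]+(\lambda_0'-\lambda_0)\ell(w)+O(\omega e^2). \tag{3.4}
$$

Since $\|\bar v-e\bar w\|\le\theta e$, the function $\ell$ vanishes at a point $w^*=t\bar w$ with $t=(\frac12+O(\theta))e$.

We first find a point near $w^*$ where $\Psi$ is small. The affine function $\chi(\lambda')=L_{xx}(\bar x,\lambda')[v,w^*-v/2]$ has Lipschitz constant $O(e^2)$. By Hoffman's lemma, there is a constant $N$ such that

$$
\chi(\lambda')-Ne^2\|L_x(\bar x,\lambda')\|\le\max_{\Lambda_\rho}\chi\qquad\forall\,\lambda'\in\bar Y .
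$$

The left-hand side is the minimum of $\chi(\lambda')+\langle L_x(\bar x,\lambda'),\zeta\rangle$ over $\|\zeta\|\le Ne^2$. By the minimax theorem, a single $\zeta$ in this ball achieves the bound for all $\lambda'\in\bar Y$. Also, $\langle L_x(\bar x,\lambda'),w^*\rangle\le\pi(w^*)=0$. Hence (3.3) and (3.4) give

$$
\Psi(w^*+\zeta)\le\tfrac12sB[w^*,w^*]+O(\omega e^2). \tag{3.5}
$$

Let $D$ be the ball of radius $ae$ around $w^*$. Here $a\in(0,1/4]$ is fixed and so small that (3.1) holds on $C\cap D$. For small $e$, the ball contains $w^*+\zeta$.

Let $z$ minimize $\Psi$ on $D$, and let $w\in C\cap D$ be its projection onto $C$. By (3.3) and (3.5), $\pi(z)=O(e^2)$. Thus $z=w+O(e^2)$ by (2.5).

For small $|s|$, the difference $\lambda_0'-\lambda_0$ takes both values $\pm b$ on $\Lambda_\rho$, for some fixed $b>0$. Comparing (3.4) with (3.5), we get

$$
\tfrac12Q[w,w]+b|\ell(w)|=O\bigl(|s|\,e\,\|w-w^*\|+\omega e^2\bigr). \tag{3.6}
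$$

Write $w=t'\bar w+p$ with $p\perp\bar w$. Then $\ell(w)=(t'-t)B[\bar v,\bar w]+B[\bar v,p]$, and so $\|w-w^*\|=O(\|p\|+|\ell(w)|/e)$. Since $\ell(w)=O(e^2)$, inequality (3.1) yields

$$
\|w-w^*\|^2=O\bigl(Q[w,w]+|\ell(w)|\bigr).
$$

Together with (3.6), this gives

$$
\|w-w^*\|=O\bigl((|s|+\sqrt\omega)e\bigr),\qquad Q[w,w]=O\bigl((s^2+\omega)e^2\bigr). \tag{3.7}
$$

In particular, $z$ is interior to $D$, so $d=z-v$ is a local solution of (2.2). The first two relations in (3.2) follow from (3.7), and the third follows from (2.6).

The vector provided by Lemma 2.1 differs from $w$ by $O(e^2)$. Therefore (2.7) becomes

$$
Q[w,w]+sB[w,w]=(s-s^+)B[\bar v,w]+O(\omega e^2).
$$

As $\theta,s,\omega\to0$, the ratios $B[w,w]/e^2$ and $B[\bar v,w]/e^2$ tend to $\frac14B[\bar w,\bar w]$ and $\frac12B[\bar w,\bar w]$, respectively. By (3.7), $s^+=(\frac12+o(1))s+O(\omega)$. This is the last relation in (3.2). □

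**THEOREM 3.3.** *Let $\bar x$ be strongly stationary and satisfy (MI) and $\bar\nu<\hat\nu<+\infty$. Let $\rho$ be sufficiently large, and let $\bar w$ be isolated among the unit vectors of $C$ at which $A+\hat\nu B$ vanishes.*

*Then there exists $\varepsilon>0$ with the following property. From every $(x^0,\lambda^0)\in\mathbf R^n\times Y$ with $x^0\ne\bar x$ and*

$$
\|x^0-\bar x\|+\operatorname{dist}(\lambda^0,\Lambda_\rho)+|\lambda_0^0-\hat\nu|+\Bigl\|\frac{x^0-\bar x}{\|x^0-\bar x\|}-\bar w\Bigr\|<\varepsilon,
$$

*Algorithm 2.1 has a trajectory whose steps are local solutions of the subproblems, and for which*

$$
\frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}\to\frac12,\qquad\lambda_0^k\to\hat\nu .
$$

*Proof.* We have $\omega_0\le\sigma_0+\theta_0<\varepsilon$. As long as $\theta_k$, $|s_k|$, and $\omega_k$ stay below a small fixed bound, Lemma 3.2 applies and gives $e_{k+1}/e_k\in[1/4,3/4]$. By (3.2), it then follows in turn that

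$$
\omega_k=O(\varepsilon(3/4)^k),\qquad|s_k|=O(\varepsilon(k+1)(3/4)^k),\qquad\theta_{k+1}=O(|s_k|+\sqrt{\omega_k}).
$$

For small $\varepsilon$, the bound is therefore never exceeded, and all steps are shorter than $\delta$. The three quantities tend to zero, and the assertions follow from (3.2). □

The starting multiplier in Theorem 3.3 may be an exact Lagrange multiplier satisfying SOSC.

## 4. Globalization issues.

The rate of section 2 survives a simple globalization that makes no use of the complementarity structure. As in the hybrid schemes of [14], fast steps are combined with a globally convergent first-order method.

Suppose that $f$ and $c$ are twice differentiable on $\mathbf R^n$, with globally Lipschitz first derivatives. Let $P(x)=f(x)+\varphi(c(x))$ be the $\ell_1$ penalty function. For large $\beta$,

$$
\bigl|P(x+d)-f(x)-\langle f'(x),d\rangle-\varphi(c(x)+c'(x)d)\bigr|\le\tfrac\beta2\|d\|^2\qquad\forall\,x,d. \tag{4.1}
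$$

Let $T(x)=x+d$, where $d$ solves (2.2) with $\beta I$ in place of the Hessian. The mapping $T$ is continuous, and its fixed points are the stationary points of $P$. Strong convexity of this subproblem and (4.1) give

$$
P(T(x))+\tfrac\beta2\|T(x)-x'\|^2\le P(x')+\beta\|x-x'\|^2\qquad\forall\,x,x'. \tag{4.2}
$$

**ALGORITHM 4.1.**

**Preliminary step.** Fix $\rho>0$ and $\beta$ satisfying (4.1). Choose $(x^0,\lambda^0)\in\mathbf R^n\times Y$, and set $k=0$.

**Linearization step.** Compute $T(x^k)$ and an associated multiplier $\tilde\lambda^k$.

**SQP step.** If (2.2) at $(x^k,\lambda^k)$ has a stationary pair with $\|d\|\le\|T(x^k)-x^k\|^{1/2}$, let $(d^k,\lambda^{k+1})$ be any such pair. Otherwise, set $(d^k,\lambda^{k+1})=(0,\tilde\lambda^k)$.

**Update step.** Let $x^{k+1}$ be whichever of $T(x^k)$ and $T(x^k+d^k)$ has the smaller value of $P$. Increase $k$ by 1, and go to **Linearization step**.

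**THEOREM 4.1.** *Under the smoothness assumptions of this section, every accumulation point of $\{x^k\}$ is stationary for $P$, and every feasible one is strongly stationary for (1.1).*

*If an accumulation point $\bar x$ satisfies the assumptions of Theorem 2.4, then $\|x^k-\bar x\|\le M^k/k!$ for some $M$ and all $k\ge1$.*

*Proof.* By (4.2) with $x'=x=x^k$,

$$
P(x^{k+1})\le P(x^k)-\tfrac\beta2\|T(x^k)-x^k\|^2.
$$

Every accumulation point is thus a fixed point of $T$. A feasible fixed point is a KKT point of (1.1). This proves the first assertion.

For the second, we need two estimates at points $x$ near $\bar x$. Take $\gamma$ from (2.10) with $\nu=\bar\nu$. Since $P(x)\ge L(x,\lambda)$ for all $\lambda\in\bar Y$, the difference $P(x)-P(\bar x)$ is bounded below by each of

$$
\alpha\operatorname{dist}(v,C)-O(e^2),\qquad\tfrac\gamma2e^2-O\bigl(e\operatorname{dist}(v,C)+e^3\bigr).
$$

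A convex combination with a small weight on the first bound shows that

$$
e^2+\operatorname{dist}(v,C)=O(P(x)-P(\bar x)). \tag{4.3}
$$

Next, let $d=T(x)-x$, with multiplier $\lambda^+$. Since $T(\bar x)=\bar x$, relations (4.2) and (4.3) give $d=O(e)$. Take $w$ from (2.6), and let $\tilde\lambda$ be the projection of $\lambda^+$ onto $\Lambda_\rho$. Multiplying $L_x(x,\lambda^+)+\beta d=0$ by $w$ and using $v=w-d+O(e^2)$, we find

$$
\gamma\|w\|^2\le L_{xx}(\bar x,\tilde\lambda)[w,w]=O\bigl((\|d\|+e^2)\|w\|\bigr).
$$

Hence

$$
e=O(\|T(x)-x\|). \tag{4.4}
$$

Choose $k$ with $e_k$ small. Then $d^k=O(\sqrt{e_k})$, so (4.2), (4.3), and (2.6) show that $\sigma_{k+1}=O(\sqrt{e_k})$.

At any iterate $i$ with small $\sigma_i$, Lemma 2.2 provides a stationary pair with $d=O(e_i)$. By (4.4), this pair passes the test in **SQP step**. The pair actually chosen therefore satisfies (2.8) and (2.9). By (4.2) with $x'=\bar x$ and by (4.3),

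$$
e_{i+1}^2+\operatorname{dist}(v^{i+1},C)=O(\|x^i+d^i-\bar x\|^2).
$$

So (2.8) and (2.9) also hold for the actual next iterate, with larger constants. The proof of Theorem 2.4 now applies from iteration $k+1$ on. □

## 5. Examples.

In the examples below, $G=y$ and $H=z$ are the variables, so MPCC-LICQ holds. The first one shows how the threshold is crossed.

*Example 5.1.* Let $m=2$, $a\ge0$, and

$$
f=y_1^2+z_1^2-4y_1z_1-ay_2+(z_2-1)^2 .
$$

At the point with $y_1=z_1=y_2=0$ and $z_2=1$, we have $\bar\nu=a$ and $\hat\nu=2$. Piecewise SOSC holds and MPCC-SOSC fails for every $a$. Theorem 2.4 applies for $a>2$, and Theorem 3.3 applies for $a<2$.

Theorem 3.3 also covers the nonlinear test problem in [14, Example 4.1]. At the origin of that problem, $\bar\nu=0$, $\hat\nu=2$, and $\bar w=(1,1)/\sqrt2$.

The second example shows that the factorial in (1.6) reflects the true behavior of SQP. No R-order greater than one can be guaranteed, even when the subproblems are strictly convex.

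*Example 5.2.* Let $m=2$, $\bar x=0$, and

$$
f=\tfrac12(y_1^2+z_1^2)+\tfrac38(y_2^2+z_2^2).
$$

MPCC-SOSC holds, and (2.1) is strictly convex for $0\le\lambda_0<3/4$. Suppose that

$$
(y_1,z_1)=(a,0),\qquad y_2=z_2=b,\qquad\lambda_0=\tfrac14+s,
$$

with $a,b>0$ and $0\le s\le1/4$. Put $r=b^2/a^2$ and $\tau=r(1+s)/(1+s+2r)$. If $\tau\le s$, the unique primal-dual solution of (2.1) gives

$$
(y_1^+,z_1^+)=(0,\tau a),\qquad y_2^+=z_2^+=\frac{\tau b}{1+s},\qquad\lambda_0^+=\lambda_0-\tau .
$$

Indeed, the linearized complementarity constraint reads $az_1^++2by_2^+=b^2$, and the bound on $y_1$ has multiplier $\lambda_0\tau a\ge0$.

The new iterate has the same form, with $y_1$ and $z_1$ interchanged. Thus

$$
a_{k+1}=\tau_ka_k,\qquad s_{k+1}=s_k-\tau_k,\qquad r_{k+1}=r_k/(1+s_k)^2 .
$$

Take $s_0=1/4$ and $r_0\in(0,1]$. While $s_k\ge0$, we have $r_k\le1$ and $r_k/3\le\tau_k\le r_k$.

The set of $r_0$ for which some $s_k$ is negative is relatively open and contains $1$. The set of $r_0$ for which $\inf_ks_k>0$ is also open and nonempty. To see this, note that it is characterized by the existence of $k$ with $s_k>0$ and $r_k<s_k^2/8$. This condition is necessary because $\inf s_k>0$ implies $r_k\to0$. It is sufficient because, as long as $s_i\ge s_k/2$, we have $r_{i+1}\le r_i/(1+s_k)$, so the subsequent $\tau_i$ add up to less than $s_k/2$.

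Since $(0,1]$ is connected, some $r_0$ belongs to neither set. For this choice, $s_k\downarrow0$ and $r_k\to0$. Writing $\asymp$ for equality up to positive constant factors,

$$
\tau_k\asymp r_k=\sum_{i\ge k}r_i\bigl(1-(1+s_i)^{-2}\bigr)\asymp\sum_{i\ge k}(s_i-s_{i+1})s_i\asymp s_k^2 .
$$

The last sum lies between $s_k^2/2$ and $s_k^2$. It follows that $1/s_{k+1}-1/s_k\asymp1$, whence $\tau_k\asymp(k+1)^{-2}$. Consequently, for some $c>0$,

$$
\|x^k\|\ge\frac{c^k}{(k!)^2}\|x^0\|\qquad\forall\,k.
$$

We may take $a_0$ arbitrarily small and $\lambda^0\in\Lambda$. For $\rho\ge1$ and small $a_0$, this is also the only trajectory of Algorithm 2.1 from that starting point.

We do not know the optimal power of $k!$ in (1.6). By this example and Theorem 2.4, it lies between 1 and 2.

The last example shows that writing complementarity as a single constraint is essential. With $m$ separate constraints, the Hessians associated with different multipliers need not be ordered on $C$, and multiplier weight can circulate among the constraints forever.

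*Example 5.3.* Let $m=6$, and replace $\langle y,z\rangle\le0$ by $y_iz_i\le0$, $i=1,\dots,6$, with multipliers $\xi_i$. Define

$$
\Pi w=(w_2,w_3,w_1,w_5,w_6,w_4),
$$

$$
a=(1,4,16,14,0,0),\qquad b=(0,-8,16,0,0,12).
$$

Form the $6\times3$ matrices $W=[a,\Pi a,\Pi^2a]$ and $V=[b,\Pi b,\Pi^2b]$. The matrix $\Gamma=V^{\mathrm T}W$ has diagonal entries $224$ and off-diagonal entries $56$, so it is symmetric positive definite. Let $R$ be the orthogonal projector onto $\ker W^{\mathrm T}$. Then $S=V\Gamma^{-1}V^{\mathrm T}+R$ is positive definite, and $SW=V$.

Consider the strongly convex objective

$$
f(y,z)=\tfrac14\langle S(y+z),y+z\rangle+\|y-z\|^2 .
$$

Its solution is the origin, where every Lagrange multiplier satisfies SOSC. The SQP subproblem is strictly convex for $\xi\in[0,1]^6$.

At an iterate $y=z=w\ge0$, a point $y^+=z^+=w^+\ge0$ solves the subproblem, with multipliers $\xi^+\ge0$, provided that

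$$
\lambda_i:=(Sw^+)_i+\xi_i(w_i^+-w_i)+\xi_i^+w_i\ge0,\qquad\lambda_iw_i^+=0,
$$

$$
2w_iw_i^+\le w_i^2,\qquad\xi_i^+(2w_iw_i^+-w_i^2)=0
$$

for all $i$. Take $w=a$ and $\xi=(0,1,0,0,0,0)$. These conditions hold with

$$
w^+=\Pi a/8=(\tfrac12,2,\tfrac18,0,0,\tfrac74),\qquad\xi^+=\Pi\xi=(1,0,0,0,0,0),
$$

because $Sw^+=(-1,2,0,0,\frac32,0)$ and hence $\lambda=(0,0,0,0,\frac32,0)$. The multipliers are unique, except for constraints with zero gradient, to which we assign the value zero.

The same computation applies after scaling and after applying $\Pi$. For every $t>0$, SQP therefore generates

$$
y^k=z^k=8^{-k}t\,\Pi^ka,\qquad\xi^k=\Pi^k\xi .
$$

The convergence is exactly linear, with or without the elastic mode (for $\rho>1$ and small $t$). When the same problem is written in the form (1.1), Theorem 2.4 gives the bound (1.6).

## REFERENCES

[1] R. Andreani, C. E. Echagüe, and M. L. Schuverdt, *Constant-rank condition and second-order constraint qualification*, J. Optim. Theory Appl., 146 (2010), pp. 255–266.

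[2] M. Anitescu, *On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints*, SIAM J. Optim., 15 (2005), pp. 1203–1236.

[3] J. F. Bonnans, *Local analysis of Newton-type methods for variational inequalities and nonlinear programming*, Appl. Math. Optim., 29 (1994), pp. 161–186.

[4] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] D. Fernández, A. F. Izmailov, and M. V. Solodov, *Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization*, SIAM J. Optim., 20 (2010), pp. 3312–3334.

[6] D. Fernández and M. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Math. Program., 125 (2010), pp. 47–73.

[7] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley, Chichester, 1987.

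[8] R. Fletcher and S. Leyffer, *Solving mathematical programs with complementarity constraints as nonlinear programs*, Optim. Methods Softw., 19 (2004), pp. 15–40.

[9] R. Fletcher, S. Leyffer, D. Ralph, and S. Scholtes, *Local convergence of SQP methods for mathematical programs with equilibrium constraints*, SIAM J. Optim., 17 (2006), pp. 259–286.

[10] A. Griewank, *Starlike domains of convergence for Newton's method at singularities*, Numer. Math., 35 (1980), pp. 95–111.

[11] F. Harder, P. Mehlitz, and G. Wachsmuth, *Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method*, SIAM J. Optim., 31 (2021), pp. 1459–1488.

[12] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[13] A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov, *Critical solutions of nonlinear equations: Local attraction for Newton-type methods*, Math. Program., 167 (2018), pp. 355–379.

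[14] A. F. Izmailov and M. V. Solodov, *An active-set Newton method for mathematical programs with complementarity constraints*, SIAM J. Optim., 19 (2008), pp. 1003–1027.

[15] A. F. Izmailov and M. V. Solodov, *On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions*, Math. Program., 117 (2009), pp. 271–304.

[16] A. Nurkanović, *Local convergence results for sequential quadratic programming with complementarity constraints*, preprint, arXiv:2604.18192, 2026.

[17] D. Ralph and S. J. Wright, *Some properties of regularization and penalization schemes for MPECs*, Optim. Methods Softw., 19 (2004), pp. 527–556.

[18] S. J. Wright, *Modifying SQP for degenerate problems*, SIAM J. Optim., 13 (2002), pp. 470–497.
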